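# How Often Can the Loss Return to Tolerance? A Sharp Depth-Free Law for Threshold-Based Rank Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to choose the ranks of a compressed network is to discard, in every layer, the singular values below a common fraction τ of the largest one. Guo and Yu tune τ by binary search, which presumes that the thresholds meeting a loss tolerance form an interval. We ask how many pieces this set can have. We consider bias-free feed-forward networks whose Lipschitz activations vanish at zero, use a Lipschitz loss, and measure the tolerance ε relative to the usual product of norms. For thresholds up to a fixed δ < 1, the worst-case number of times that the loss error reaches 2ε and then returns below ε is

$$\Theta_\delta\big(\epsilon^{-\pi/\arccos\delta}\big).$$

The upper bound holds at every depth, width and sample size. The lower bound is attained with the regression loss by linear networks of logarithmic depth, and by ReLU networks up to a polylogarithmic factor. We also give a sweep that determines the whole loss curve on [0, δ] to accuracy ε, with a number of forward passes of at most the same order.

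## 1 Introduction

Low-rank factorization reduces the cost of a neural network by replacing its weight matrices with truncated singular value decompositions (SVDs). Choosing one rank per layer is a large combinatorial problem, so it is attractive to control all ranks with a single number. [Guo and Yu, 2025] keep the singular values with $\sigma_j^l/\sigma_1^l\ge\tau$ in each layer $l$. They bound the resulting loss error and bisect on τ to find the strongest compression within a given tolerance.

This leaves two gaps. First, bisection needs the loss error to cross the tolerance only once. An upper bound that increases with τ does not ensure this, since the effects of different truncations can cancel. Second, the obvious safe alternative is to try every distinct threshold, and their number grows with both depth and width.

We therefore ask **how often the loss can leave the tolerance and come back as the common threshold increases**. Each new layer acts on signals that already depend on τ, so one might expect oscillations to multiply with depth. We show that, for thresholds up to δ < 1, their worst-case number is governed by the exponent

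$$\nu=\nu(\delta)=\frac{\pi}{\arccos\delta}.$$

This exponent tends to 2 as δ → 0, is about 2.14 at δ = 0.1, equals 3 at δ = 1/2, and diverges as δ → 1.

Our contributions are listed below. They concern the networks of Section 3, with errors measured in units of the norm product Λ defined there.

- We prove that the loss error returns to tolerance at most $(4/\epsilon)^{\nu}$ times, at any depth and width.
- We design a certified sweep that finds the best threshold in [0, δ], up to a slack η in the loss, with $O_\delta(\eta^{-\nu})$ forward passes.
- We prove that the number of returns is tight up to a factor depending only on δ. More generally, at $n$ prescribed thresholds of size at least δ, the regression loss of a linear network can approximate any profile of height $c_\delta n^{-1/\nu}$.

| Search | Loss evaluations | Guarantee on larger thresholds |
|---|---|---|
| Bisection [Guo and Yu, 2025] | Logarithmic in the precision | None without monotonicity |
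| Exhaustive scan | Up to about the sum of all ranks | All have error at least ε |
| Certified sweep (Theorem 2) | $O_\delta(\eta^{-\nu})$ | All have error at least ε − η |

Table 1: Searching [0, δ] for a threshold with loss error below ε.

## 2 Related Work

### 2.1 Error Bounds for Low-Rank Approximation

[Neyshabur *et al.*, 2018] bound the change in a network's output by a sum of relative layer perturbations. [Arora *et al.*, 2018] combine this with a common relative SVD threshold, and Theorems 1–3 of [Guo and Yu, 2025] are bounds of the same type. [Wang *et al.*, 2026] study width-independent compression at fixed depth. These results compare one compressed model with the original. They do not bound the number of oscillations along a family of compressed models.

### 2.2 Rank Selection

[Liebenwein *et al.*, 2021] also bisect on a common relative error. Their target is the model size, which is monotone, so our question does not arise. [Sharma *et al.*, 2024] observe that reducing rank can improve predictions, and [Thoma *et al.*, 2026] report that summed layer errors misestimate the global degradation. We know of no earlier bound on the number of returns beyond counting the distinct thresholds.

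### 2.3 Sources of the Techniques

The norm bound in Lemma 2 is the classical weighted estimate for the Riesz projection [Helson and Szegő, 1960]. We prove it with a remainder, which the sweep needs. Our other tools come from quantum query complexity, because nested truncations resemble the queries of ordered search. Weighted sums of pairwise distances were used for that problem by [Høyer *et al.*, 2002], and translation-invariant constructions by [Farhi *et al.*, 1999]. Queries that act by projection appear in [Lin and Lin, 2016]. The idea of repeatedly reusing a small "catalyst" vector is due to [Belovs and Yolcu, 2023]. Our lower bound supplies an explicit catalyst at the critical exponent, and an error analysis that needs only logarithmic depth.

## 3 Preliminaries

### 3.1 Problem Formulation

A network computes $X^l=a^l(W^lX^{l-1})$ for $l=1,\dots,L$. Each $W^l$ is nonzero. Each $a^l$ is a $\rho_l$-Lipschitz map between Euclidean spaces with $a^l(0)=0$, and need not act coordinatewise. The training pairs $(X_i^0,y_i)$, $i\le R$, satisfy $\|X_i^0\|\le B$. The loss $g(\cdot,y)$ is κ-Lipschitz in the output. For example, κ = 1 for the regression loss $\|z-y\|$, and $\kappa=\sqrt2$ for softmax cross-entropy.

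The natural unit of loss error is

$$\Lambda=\kappa B\prod_{l=1}^L\rho_l\sigma_1^l ,$$

where $\sigma_1^l=\|W^l\|$. Put $B_l=B\prod_{j\le l}\rho_j\sigma_1^j$. Replace $W^l$ by $W^l/\sigma_1^l$, the map $a^l(z)$ by $a^l(\sigma_1^lB_{l-1}z)/B_l$, the input by $X^0/B$, and $g(z,y)$ by $g(B_Lz,y)/\Lambda$. This divides the loss by Λ and does not affect relative truncation. **From now on, networks are normalized**, meaning that $\sigma_1^l=\rho_l=B=\kappa=1$.

### 3.2 Threshold Truncation and Returns

Write $W^l=\sum_j\sigma_j^lu_j^l(v_j^l)^T$, and let $W_\tau^l$ keep the terms with $\sigma_j^l\ge\tau$. Let $X_i^l(\tau)$ be the activations when all layers are truncated at τ. Define

$$\mathcal L(\tau)=\frac1R\sum_{i=1}^Rg(X_i^L(\tau),y_i),\qquad E(\tau)=|\mathcal L(\tau)-\mathcal L(0)|.$$

A network makes **$m$ returns** on [0, δ] if there are thresholds $0\le\tau_0<\dots<\tau_{2m}\le\delta$ with

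$$E(\tau_t)<\epsilon\ \text{ for even }t,\qquad E(\tau_t)\ge2\epsilon\ \text{ for odd }t.$$

The feasible set $\{E<\epsilon\}$ then has at least $m+1$ components. The margin excludes crossings in which the error merely hovers near ε. Let $N(\epsilon,\delta)$ be the supremum of $m$ over all normalized networks and datasets.

### 3.3 A Norm on Paths

For a square-summable sequence $x:\mathbb Z\to\mathbb R^d$, put $\hat x(z)=\sum_tx(t)z^t$, where $z=e^{i\theta}$. Let $\mathbb E_\theta$ denote the average over the unit circle, and define

$$\|x\|_s^2=\mathbb E_\theta\,|1-z|^{2s}\|\hat x(z)\|^2\qquad(0\le s\le1).$$

Thus $\|x\|_0$ is the $\ell_2$ norm, $\|x\|_1^2=\sum_t\|x(t+1)-x(t)\|^2$, and $\|x\|_1\le2\|x\|_s$.

## 4 Our Approach

### 4.1 A Theoretical Analysis of Loss Fluctuations

We regard each layer's activations as a path indexed by the threshold. Activation functions do not increase the norm $\|\cdot\|_s$ of this path. Truncation switches off each singular direction at one point, which multiplies its norm by at most $1/\cos\pi s$. Any direction that is switched off has also been multiplied by a singular value below δ. These two effects balance when $\cos\pi s=\delta$. All proofs are in the Appendix.

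**Theorem 1** (The fluctuation bound under a common threshold)**.** *Let $0<\delta\le1$, $0<s<1/2$, $n\ge2$, and $0\le\tau_1<\dots<\tau_n\le\delta$. Every normalized $L$-layer network satisfies*

$$\Big(\frac1{n-1}\sum_{t=1}^{n-1}|\mathcal L(\tau_{t+1})-\mathcal L(\tau_t)|^2\Big)^{1/2}\le4\,n^{-s}\max\Big\{1,\frac{\delta}{\cos\pi s}\Big\}^{L}.$$

*In particular, for δ < 1 the left side is at most $4n^{-1/\nu}$, and $N(\epsilon,\delta)\le(4/\epsilon)^\nu$.*

### 4.2 Certified Threshold Search

Theorem 1 says that the loss curve has few significant changes. We next show how to locate them. Fix δ < 1, and call δ and the singular values in (0, δ) *candidates*. Every threshold in [0, δ] gives the same network as the smallest candidate that is at least as large. For $\tau'\le\tau\le\delta$, define

$$C(\tau,\tau')^2=\frac1{(1-\delta^2)R}\sum_{i=1}^R\sum_{l=1}^L\ \sum_{j:\ \tau'\le\sigma_j^l<\tau}(\sigma_j^l)^2\big\langle v_j^l,X_i^{l-1}(\tau)\big\rangle^2 .$$

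One forward pass over the data at τ, recording these inner products, gives $C(\tau,\tau')$ for every τ′.

> **Algorithm 1: Certified Sweep**
>
> **Input:** the layer SVDs, the data, a cap δ, and an accuracy η.
>
> 1. Set τ ← δ.
> 2. Run a forward pass at τ. Record $\mathcal L(\tau)$ and compute $C(\tau,\cdot)$.
> 3. If some candidate τ′ < τ has $C(\tau,\tau')>\eta$, set τ to the largest such candidate and go to step 2.
> 4. Return the visited thresholds and their losses.

**Theorem 2** (Accuracy and cost of the sweep)**.** *Let $0<\delta<1$ and η > 0. Let $\tau_1<\dots<\tau_n=\delta$ be the thresholds visited on a normalized network. Then $|\mathcal L(\tau)-\mathcal L(\tau_t)|\le\eta$ whenever $\tau_t$ is the smallest visited threshold with $\tau_t\ge\tau$. Moreover,*

$$n\le\max\Big\{1,\Big(\frac{10\sqrt\delta}{(1-\delta)\,\eta}\Big)^{\nu}\Big\}.$$

To select ranks for a tolerance ε > η, compute $\mathcal L(0)$ and take the largest visited threshold with $E<\epsilon$. One exists, because $E(\tau_1)\le\eta$. Every larger threshold in [0, δ] then has error at least ε − η. The sweep visits only candidates, so it never uses more passes than an exhaustive scan.

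## 5 Worst-Case Performance Evaluation

### 5.1 Limits of Searches That Observe Only the Loss

The sweep uses hidden activations. The following example shows that spectra and loss values alone do not suffice for a width-free search.

Fix $0<\tau_0<\dots<\tau_n=\delta$ and a hidden index $j\in\{2,\dots,n\}$. Take the linear network with $W^1=\mathrm{diag}(1,\tau_0,\dots,\tau_n)$, whose coordinates are labeled $*,0,\dots,n$, and

$$W^2=\frac{(\mathbf e_0-\mathbf e_{j-1}+\mathbf e_j)^T}{\sqrt3},\qquad X^0=\frac{\tau_0}{\sqrt3}\sum_{k\in\{0,j-1,j\}}\frac{\mathbf e_k}{\tau_k}.$$

Its output at $\tau_t$ is $\tau_0/3$ for $t\in\{0,j\}$, and zero otherwise. With label $\tau_0/3$, the regression loss vanishes at exactly these two indices. The spectra do not depend on $j$. For $\epsilon<\tau_0/3$, a deterministic search that sees only spectra and losses therefore needs at least $n-2$ evaluations to find $\tau_j$ in the worst case.

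### 5.2 Tightness of the Exponent

The next result shows that small loss profiles are essentially unrestricted. In its statement, δ is a lower bound on the thresholds.

**Theorem 3** (Realizing an arbitrary loss profile)**.** *There is a positive continuous function $c_\delta$ of $\delta\in(0,1)$ with the following property. Let $n\ge2$, $0<\eta<1$, and $\delta\le\tau_0<\dots<\tau_n\le1$. Let $h_0=0$ and $h_1,\dots,h_n\in[0,1]$, and put $\gamma=c_\delta n^{-1/\nu}$.*

*There are a normalized linear network of width $O(n^2)$ and depth $O_\delta(\eta^{-2}\log n)$, and one training pair, for which the regression loss satisfies*

$$\mathcal L(0)=0,\qquad|E(\tau_t)-\gamma h_t|\le\eta\gamma\quad(0\le t\le n).$$

*The same holds for a bias-free ReLU network with a linear output layer, after dividing γ by a factor $O(\sqrt{\log n})$.*

Combining this with Theorem 1 answers our question.

**Theorem 4** (The worst-case number of returns)**.** *For $0<\delta<1$ and ε > 0,*

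$$\frac12\Big(\frac{c_\delta}{3\epsilon}\Big)^{\pi/\arccos\delta}-1\ \le\ N(\epsilon,\delta)\ \le\ \Big(\frac4\epsilon\Big)^{\pi/\arccos\delta}.$$

*For fixed δ and ε → 0, depth of order $\log(1/\epsilon)$ is necessary and sufficient for $\Omega(\epsilon^{-\nu})$ returns. Bias-free ReLU networks attain $\Omega_\delta\big((\epsilon\sqrt{\log(1/\epsilon)})^{-\nu}\big)$ returns.*

Taking ε = 2η shows that a step function approximating the loss curve within η can require $\Omega_\delta(\eta^{-\nu})$ pieces. The number of pieces produced by the sweep is thus optimal in order. The cap also matters: since ν diverges as δ → 1, no bound polynomial in 1/ε holds uniformly in depth on the whole range [0, 1].

## 6 Final Remarks

For thresholds capped at δ < 1, we have determined the worst-case number of returns to tolerance up to a factor depending on δ, and have given a certified search of the same order. These are worst-case results, and we report no experiments. Like the bounds of [Guo and Yu, 2025], they use the norm product Λ, which can be very large for trained models. The accuracy guarantee of the sweep remains valid in that case, although its bound on the number of passes may be uninformative. We have not determined the leading constant in Theorem 4, or whether the logarithmic loss for ReLU is necessary.

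## Appendix: Proofs

### A.1 Activations and Cuts

Throughout, $0<s<1/2$.

**Lemma 1.** *If $a$ is 1-Lipschitz and $a(0)=0$, then $\|a\circ x\|_s\le\|x\|_s$.*

*Proof.* The binomial series gives $(1-u)^s=\sum_{j\ge1}p_j(1-u^j)$ on $[-1,1]$, with $p_j>0$. If $Z_j$ is a sum of $j$ independent uniform signs, then $1-\cos^j\theta=\frac12\mathbb E|1-z^{Z_j}|^2$. Hence

$$|1-z|^{2s}=2^s(1-\cos\theta)^s=\sum_{k\ge1}\omega_k|1-z^k|^2,\qquad\omega_k\ge0.$$

By Parseval, $\|x\|_s^2=\sum_k\omega_k\sum_t\|x(t+k)-x(t)\|^2$. Applying $a$ increases no term. ∎

**Lemma 2.** *Put $\beta=\cos\pi s$. Let $x\in\ell_2(\mathbb Z)$ be real, and let $f$ be its restriction to a half-line, extended by zero. Let $k$ be the deleted index adjacent to that half-line. Then*

$$\|x\|_s^2\ge\beta^2\|f\|_s^2+\frac{\beta(1-\beta)}{25}\,x(k)^2 .$$

*Proof.* By translation and reflection, assume that the half-line is $t\ge0$, so $k=-1$. For $0<\theta<2\pi$, write $(1-z)^{2s}=we^{i\phi}$, where $w=|1-z|^{2s}$ and $\phi=s(\theta-\pi)$.

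The function $(1-z)^{2s}\hat f\,\overline{(\hat x-\hat f)}$ is integrable and contains only positive powers of $z$, so its mean is zero. Therefore

$$\mathrm{Re}\,\mathbb E_\theta\,we^{i\phi}\hat f\,\overline{\hat x}=\mathbb E_\theta\,w\cos\phi\,|\hat f|^2.$$

Expanding the square on the right below now gives

$$D:=\|x\|_s^2-\beta^2\|f\|_s^2=\mathbb E_\theta\,w|\hat x-\beta e^{i\phi}\hat f|^2+2\beta\,\mathbb E_\theta\,w(\cos\phi-\beta)|\hat f|^2. \tag{1}$$

The function $\cos\phi-\beta$ is concave in θ. It vanishes at $0$ and $2\pi$, and equals $1-\beta$ at π. It is thus at least $(1-\beta)|1-z|/\pi$, and both terms in (1) are nonnegative.

Since $w|1-z|\ge|1-z|^2/2$, the second term gives $\|f\|_1^2\le\pi D/(\beta(1-\beta))$. Since $w\ge|1-z|^2/4$, the first term and the triangle inequality give $\|x\|_1\le2\sqrt D+\|f\|_1$. Finally, using $\beta(1-\beta)\le1/4$,

$$|x(-1)|\le|x(0)-x(-1)|+|f(0)-f(-1)|\le\|x\|_1+\|f\|_1\le(1+2\sqrt\pi)\sqrt{\frac{D}{\beta(1-\beta)}}.$$

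The claim follows from $1+2\sqrt\pi<5$. ∎

### A.2 Proof of Theorem 1

Fix one input $X^0$. Extend the thresholds by $\tau_t=\tau_1$ for $t<1$ and $\tau_t=\tau_n$ for $t>n$. Put $\chi(t)=\max\{0,1-\mathrm{dist}(t,[1,n])/n\}$, and define the finitely supported paths

$$x^0(t)=\chi(t)X^0,\qquad x^l(t)=a^l\big(W^l_{\tau_t}x^{l-1}(t)\big).$$

For $1\le t\le n$, these are the true activations at $\tau_t$. We have $\|\chi\|_0^2\le2n$ and $\|\chi\|_1^2=2/n$, so Hölder's inequality gives

$$\|x^0\|_s^2\le(2n)^{1-s}(2/n)^s=2n^{1-2s}. \tag{2}$$

Let $x_j^l(t)=\langle v_j^l,x^{l-1}(t)\rangle$ and $f_j^l(t)=\mathbf 1[\tau_t\le\sigma_j^l]\,x_j^l(t)$. Lemma 1 and orthonormality of the singular vectors give

$$\|x^l\|_s^2\le\sum_j(\sigma_j^l)^2\|f_j^l\|_s^2,\qquad\sum_j\|x_j^l\|_s^2\le\|x^{l-1}\|_s^2. \tag{3}$$

If $\sigma_j^l\ge\delta$, then $f_j^l=x_j^l$. Otherwise $f_j^l$ is $x_j^l$, zero, or a restriction of $x_j^l$ to a half-line. With $K=\max\{1,\delta/\cos\pi s\}$, Lemma 2 gives $\sigma_j^l\|f_j^l\|_s\le K\|x_j^l\|_s$ in every case. Hence

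$$\|x^L\|_1^2\le4\|x^L\|_s^2\le8n^{1-2s}K^{2L}.$$

Average over the samples, and use the Lipschitz property of $g$, Jensen's inequality, and $n\le2(n-1)$. This proves the displayed bound.

For δ < 1, the choice $s=1/\nu$ gives $K=1$. If there are $m\ge1$ returns, consecutive losses at the $2m+1$ thresholds differ by more than ε. Thus $\epsilon<4(2m+1)^{-1/\nu}$. ∎

### A.3 Proof of Theorem 2

**Accuracy.** Fix a sample, a layer, and $\tau'\le\tau\le\delta$. In the right singular basis, let $x_j$ and $x_j+\zeta_j$ be the coordinates of the layer's inputs at τ and τ′. The $j$-th singular coordinate of the difference of preactivations is

- $\sigma_j\zeta_j$ if $\sigma_j\ge\tau$;
- $\sigma_j(\zeta_j+x_j)$ if $\tau'\le\sigma_j<\tau$;
- zero otherwise.

In the middle case $\sigma_j<\delta$, so Cauchy–Schwarz gives

$$\sigma_j^2(\zeta_j+x_j)^2\le\zeta_j^2+\frac{\sigma_j^2x_j^2}{1-\delta^2}.$$

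Summing over coordinates and layers, and averaging over samples, yields $|\mathcal L(\tau')-\mathcal L(\tau)|\le C(\tau,\tau')$. Every candidate skipped after a pass at τ, including those left at termination, has $C(\tau,\tau')\le\eta$. This proves the first claim.

**Cost.** Assume $n\ge2$. Apply the construction of A.2 to the visited thresholds, with $\cos\pi s=\delta$. If $\tau_t\le\sigma_j^l<\tau_{t+1}$ for some $1\le t<n$, the first deleted index of $x_j^l$ is $t+1$. Lemma 2 gives

$$(\sigma_j^l)^2\|f_j^l\|_s^2\le\|x_j^l\|_s^2-\frac{\delta(1-\delta)}{25}\,x_j^l(t+1)^2 .$$

For all other directions, the inequality holds without the last term. Substitute into (3), telescope over the layers, and use (2):

$$\sum_l\sum_{t=1}^{n-1}\ \sum_{j:\ \tau_t\le\sigma_j^l<\tau_{t+1}}x_j^l(t+1)^2\le\frac{50\,n^{1-2s}}{\delta(1-\delta)}.$$

Each step of the sweep has $C(\tau_{t+1},\tau_t)>\eta$. Averaging over samples and using $\sigma_j^l<\delta$, we obtain

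$$\frac n2\,\eta^2\le\sum_{t=1}^{n-1}C(\tau_{t+1},\tau_t)^2\le\frac{50\,\delta}{(1-\delta)^2}\,n^{1-2s}.$$

Solving for $n$ completes the proof. ∎

### A.4 Proof of Theorem 3

We first build a product of contractions on sequence spaces, and then turn it into a finite network. Let $S$ be the right shift on the real space $\ell_2=\ell_2(\mathbb Z)$, and let $P_k$ keep the coordinates with index at least $k$. Set

$$s=1/\nu,\quad b=\sin\pi s,\quad\alpha=s+\tfrac12,\quad r=1-\tfrac1n,\quad c=\sqrt{b(1-b)/\pi}.$$

Define real sequences by

$$\hat\psi(z)=\frac{\sqrt{1-r^2}}{1-rz},\qquad\hat f(z)=(1-rz)^{-\alpha},\qquad\hat q(z)=\hat f(z)+b\,\bar z\,\hat f(\bar z).$$

Then $\|\psi\|_0=1$ and $P_0q=f$. The sequence $q$ will be the catalyst.

**Lemma 3.** *On the unit circle, $c^2+|\hat q|^2\le9n^{2s}|\hat\psi|^2+\delta^2|\hat f|^2$. Also, $\|q\|_s^2\le8(1+\ln n)$.*

*Proof.* By symmetry and continuity, assume $0<\theta\le\pi$. Write $1-rz=\varrho e^{-i\varphi}$, where $1/n\le\varrho\le2$ and $0\le\varphi<\pi/2$. Since $\delta^2=1-b^2$,

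$$\delta^2|\hat f|^2-|\hat q|^2=2b\,\varrho^{-1-2s}\big[-b-\cos(2\alpha\varphi+\theta)\big]. \tag{4}$$

The corresponding angle for $1-z$ is $\varphi_1=(\pi-\theta)/2$. The points $1-z$ and $1-rz$ lie in the same quadrant, at distance $1/n$. Thus $\varrho\sin|\varphi-\varphi_1|\le1/n$, and $|\varphi-\varphi_1|\le\pi/(2n\varrho)$.

With $\varphi_1$ in place of φ, the bracket in (4) is $-b-\cos(\alpha\pi+(1-\alpha)\theta)$. This is concave on $[0,\pi]$, with endpoint values $0$ and $1-b$. It is therefore at least $(1-b)\theta/\pi$. Using $\theta\ge\varrho-1/n$ and $\varrho\le2$, the actual bracket is at least

$$\frac{1-b}{\pi}\Big(\varrho-\frac1n\Big)-\frac{\pi}{n\varrho}\ \ge\ \frac{1-b}{\pi}\varrho-\frac4{n\varrho}.$$

Now $1/2\le\varrho^{-2s}\le n^{2s}$ and $|\hat\psi|^2\ge1/(n\varrho^2)$. So (4) is at least $c^2-8n^{2s}|\hat\psi|^2$, which proves the first claim.

For the second claim, $|\hat q|\le2\varrho^{-\alpha}$ and $|1-z|\le2\varrho$. Parseval's identity for $(1-rz)^{-1/2}$ gives

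$$\|q\|_s^2\le8\,\mathbb E_\theta\,\varrho^{-1}=8\sum_{k\ge0}\binom{2k}{k}^2\frac{r^{2k}}{16^k}\le8\Big(1+\sum_{k\ge1}\frac{r^k}k\Big)=8(1+\ln n).\qquad∎$$

Put $u=(3n^s\psi,\delta f)$ and $v=(c\,\mathbf e_0,q)$. Let $A$ be the operator on $\ell_2\oplus\ell_2$ with matrix Fourier multiplier $\hat v\hat u^*/\|\hat u\|^2$. It is real and commutes with shifts. By Lemma 3, it is a contraction for both $\|\cdot\|_0$ and $\|\cdot\|_s$. By construction,

$$A(3n^s\psi,\ \delta f)=(c\,\mathbf e_0,\ q). \tag{5}$$

**Step 1: A product of contractions.** Let $\mathcal K$ consist of $T$ storage copies of $\ell_2$ and one working copy. For $0\le t\le n$, let $G_t$ act as the identity on storage and as $\delta P_{2t}$ on the working copy. Start with ψ in the working copy and zero elsewhere, and perform these operations:

1. Apply $G_t$. Overwrite each storage copy with the working vector divided by $\sqrt T$, and clear the working copy.
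2. For $j=1,\dots,T$, apply $G_t$, and then apply $A$ to storage copy $j$ and the working copy.
3. Sum the storage copies, divide by $\sqrt T$, and apply $(I-S)/2$.

All operations other than $G_t$ are contractions that commute with shifts and do not depend on $t$.

First take $t=0$, and put $\mu=\delta/(3n^s\sqrt T)$. After operation 1, each storage copy holds $3\mu n^s\psi$. Suppose that the working copy then held $\mu q$ instead of zero. By (5), each round of operation 2 would restore $\mu q$ and leave $\mu c\,\mathbf e_0$ in storage.

The actual run differs from this ideal run by a vector whose initial $\|\cdot\|_s$ norm is $\mu\|q\|_s$. Neither $A$ nor the normalized sum increases this norm. By Lemma 2, neither does $G_0$. Moreover, $\|(I-S)x/2\|_0\le\|x\|_s$. The actual result is therefore $16\gamma d+\zeta$, where

$$d=\frac{\mathbf e_0-\mathbf e_1}{\sqrt2},\qquad\gamma=\frac{\delta c}{48\sqrt2}\,n^{-s},\qquad\|\zeta\|_0\le\mu\|q\|_s\le\frac{64\gamma}{c}\sqrt{\frac{1+\ln n}{T}}.$$

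This defines $c_\delta=\delta c/(48\sqrt2)$. Choose $T=\lceil(128/(c\eta))^2(1+\ln n)\rceil$, so that $\|\zeta\|_0\le\eta\gamma/2$.

For general $t$, we have $P_{2t}\psi=r^{2t}S^{2t}\psi$ and $P_{2t}S^{2t}=S^{2t}P_0$. The result is thus $r^{2t}S^{2t}(16\gamma d+\zeta)$.

The vectors $S^{2t}d$, $0\le t\le n$, are orthonormal, and $r^{2t}\ge r^{2n}\ge1/16$. Append the contraction that multiplies $S^{2t}d$ by $h_t/(16r^{2t})$ and vanishes on the orthogonal complement of these vectors. The final outputs $Y_t$ satisfy $\|Y_t-\gamma h_tS^{2t}d\|\le\eta\gamma/2$. Since $h_0=0$,

$$\big|\,\|Y_t-Y_0\|-\gamma h_t\big|\le\eta\gamma. \tag{6}$$

**Step 2: A finite linear network.** Put $J=T+1$. Identifying the output space with one copy of $\ell_2$ in $\mathcal K$, we have

$$Y_t=A_JG_t\cdots A_1G_t\,\xi$$

for a unit vector ξ and contractions $A_l$ that do not depend on $t$.

Let Σ be the identity on storage. On the working copy, let it multiply coordinate $k\ge0$ by $\tau_{\min\{\lfloor k/2\rfloor,n\}}$, and negative coordinates by zero. Its truncation $\Sigma_{\tau_t}$ keeps exactly the working coordinates $k\ge2t$. Since every $\tau_j\ge\delta$, there is one diagonal contraction $M$ with $G_t=\Sigma_{\tau_t}M$ for all $t$. Absorb each $M$ into the preceding contraction, or into ξ. We obtain contractions $A_l'$ and vectors with

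$$\xi_1(t)=M\xi,\qquad\xi_{l+1}(t)=A_l'\Sigma_{\tau_t}\xi_l(t),\qquad\xi_{J+1}(t)=Y_t.$$

Let $F_l$ be the smallest Σ-invariant subspace containing $\xi_l(0),\dots,\xi_l(n)$ and a fixed nonzero storage vector. Since Σ has at most $n+3$ distinct eigenvalues, $\dim F_l\le(n+2)(n+3)$. Put $F_0=\{0\}$. Let $H_l:F_l\to F_{l+1}$ be $A_l'$ followed by orthogonal projection. For $l\le J$, define

$$W^l:F_l\oplus F_{l-1}\to F_{l+1}\oplus F_l,\qquad W^l(x,x')=\big(H_l\Sigma x,\ (I-H_l^TH_l)^{1/2}\Sigma x\big),$$

and let $W^{J+1}(x,x')=x$.

For $l\le J$, the matrix $W^l$ is a coordinate projection, followed by $\Sigma|_{F_l}$, followed by an isometry. Its largest singular value is 1, and truncating it replaces Σ by $\Sigma_\tau$. The last layer has all nonzero singular values equal to 1, so truncation leaves it unchanged.

On input $M\xi$, the network therefore outputs $Y_t$ at threshold $\tau_t$. Nothing nonzero is discarded at $\tau_0$, so its full-rank output is $Y_0$. With label $Y_0$, inequality (6) is the desired conclusion. The depth is $T+2$.

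**Step 3: ReLU networks.** Choose $D=O(n^2)$ larger than all the widths, and put $\lambda=3\sqrt{\ln(D(n+1))}$. For each hidden layer, take a uniformly random linear isometry $O_l$ into $\mathbf 1^\perp\subset\mathbb R^D$.

A uniform unit vector in $\mathbb R^m$ has inner product at least $\upsilon\ge0$ with a given unit vector with probability at most $e^{-m\upsilon^2/2}$ [Ball, 1997, Lemma 2.2]. Since $\|X^l(\tau_t)\|\le1$, each coordinate of $O_lX^l(\tau_t)$ is below $-\lambda/\sqrt D$ with probability at most $e^{-\lambda^2/4}$. A union bound over the $D(n+1)$ pairs of coordinates and thresholds gives a choice of $O_l$ for which none of these events occurs.

The isometry $Q_l(x_0,x)=x_0\mathbf 1/\sqrt D+O_lx$ then sends every $(\lambda,X^l(\tau_t))$ to a nonnegative vector. Use the weights $Q_l(1\oplus W^l)Q_{l-1}^T$, with $Q_0$ and $Q_L$ equal to the identity. Use input $(\lambda,X^0)$ and label $(\lambda,Y_0)$.

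These changes commute with truncation, and ReLU acts as the identity at every $\tau_t$. The losses at these thresholds and at full rank are unchanged. Dividing the input and label by $\sqrt{1+\lambda^2}=O(\sqrt{\log n})$ restores normalization. ∎

### A.5 Proof of Theorem 4

The upper bound is part of Theorem 1. For the lower bound, let $m$ be the largest integer strictly below $\frac12(c_\delta/(3\epsilon))^\nu$. We may assume $m\ge1$. By continuity, some δ′ < δ satisfies

$$\gamma:=c_{\delta'}(2m)^{-1/\nu(\delta')}>3\epsilon.$$

Apply Theorem 3 with parameter δ′, $n=2m$, η = 1/4, thresholds in [δ′, δ], and the profile $0,1,0,\dots,1,0$. Multiply the input and label by $3\epsilon/\gamma$. The error is then at most $3\epsilon/4$ at even indices and at least $9\epsilon/4$ at odd indices, so there are $m$ returns. Taking δ′ close enough to δ, the depth is $O_\delta(\log(1/\epsilon))$.

For ReLU networks, the same argument applies whenever $n^{1/\nu}\sqrt{\log n}\le c'_\delta/\epsilon$, for a sufficiently small constant $c'_\delta>0$. This gives the stated count.

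Finally, fix $s\in(1/\nu,1/2)$ and put $K=\delta/\cos\pi s>1$. By Theorem 1, an $L$-layer network with $m\ge1$ returns satisfies $m^s\le4K^L/\epsilon$. If $m=\Omega(\epsilon^{-\nu})$, then

$$L\ln K\ge(s\nu-1)\ln(1/\epsilon)-O(1).$$

Since $s\nu>1$, logarithmic depth is necessary. ∎
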